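# A privacy budget of ln 9 is the sharp threshold for guaranteeing a unique co-existence equilibrium of mean-field competitive diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhang showed that two products competing in a social network can co-exist when users randomize which product they advertise. Their co-existence theorems give local stability for identical users, under either perfect privacy or a complete graph. We ask how much privacy makes the outcome unique when users differ. We study the mean-field model with any number of products, arbitrary rates and personal privacy schemes, on an irreducible directed network above the epidemic threshold. If every scheme is $\epsilon$-locally differentially private with $\epsilon\le\ln 9$, there is exactly one co-existence equilibrium, and it is locally exponentially stable. For every larger $\epsilon$, some network has two stable ones. If healing rates depend on the user but not on the product, the equilibrium attracts all nonzero solutions for $\epsilon\le\ln9$. Under this condition we also find the exact worst-case effect of the initial state for larger $\epsilon$, and show that the sharp budget for persistent solutions to merge on time-varying networks is $\ln(1+2e)$.

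## I. Introduction

When two products spread by word of mouth over one network, the classical prediction is that the winner takes all [2]. Zhao and Zhang [1] observed that privacy changes this prediction. A user who hides her choice will sometimes advertise the rival product, so neither product can disappear while the other survives. They left open the case where rates vary across users, and noted that it might be intractable.

With such users, survival is only part of the question. Without privacy, a heterogeneous network can have several stable outcomes, so that the early adopters decide the market [4], [6]. We call this dependence on the initial state *lock-in*. A very small amount of randomization keeps the loser alive but leaves lock-in in place. One would expect the amount needed to remove it to depend on the network, the rates and the number of products.

We show that one amount makes the equilibrium unique and stable for all of them, and we determine it exactly. For two products and randomized response, it is **one false advertisement in ten**.

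**Model.** We use the mean-field equations of [1] with $k$ products. Infection rates may depend on the sender, the receiver and the product. Healing rates may depend on the user and the product. Each user has her own privacy scheme, with local differential privacy budget at most $\epsilon$. Healing is called *product-blind* if its rate depends only on the user.

**Main results.** Results ①–③ concern fixed irreducible networks above the epidemic threshold.

① **If $\epsilon\le\ln9$, there is exactly one co-existence equilibrium, and it is locally exponentially stable.**

② **This equilibrium attracts every nonzero solution if healing is product-blind, or if $k=2$ and $\epsilon\le\ln(5/2)$.**

③ **For every $\epsilon>\ln9$, some network has two stable co-existence equilibria. With product-blind healing, the worst-case size of lock-in has a closed form.**

④ **On time-varying networks with bounded rates and product-blind healing, persistent solutions always merge if and only if $\epsilon\le\ln(1+2e)$.**

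**Further remarks on the results.** The thresholds are sharp as guarantees over all networks, and a particular network may tolerate a larger budget. The counterexample in ③ needs only an undirected graph with identical rates and two different schemes. For product-dependent healing, we do not settle global attraction beyond the range in ②. All statements concern the mean-field equations.

**Technical approach.** We regard each user as a map from the advertising she receives to the advertising she sends. Privacy limits how much this map can amplify a relative change. If every user strictly damps such changes, so does every network built from them.

**Challenge.** The Jacobian has no useful sign pattern, because an adopter of one product both blocks and promotes the others. Unequal healing rates also give the products different phase lags. The main step is an inequality in the complex plane, which shows that these lags cost no additional privacy.

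Section II reviews related work, and Sections III and IV give the model and the theorems. Section V gives examples, Section VI explains the proof ideas, and Section VII concludes. The appendices contain complete proofs.

## II. Related Work

**Single-product diffusion.** Lajmanovich and Yorke [3] proved that the heterogeneous SIS model has a globally attracting endemic equilibrium above threshold. This is the case $k=1$ of Result ②.

**Competitive diffusion.** Prakash *et al.* [2] studied competitive exclusion on a common network. For two viruses on different layers, Ye, Anderson and Liu [5] proved generic convergence using monotonicity. Castillo-Chavez, Huang and Li [4] and Ye *et al.* [6] exhibited networks whose winner depends on the initial state. Randomized advertising destroys the order structure used in this theory.

**Diffusion with mutation.** A privacy scheme acts as a mutation at the moment of transmission. De Leenheer and Pilyugin [7] treated small mutation rates in a within-host model. Maitra, Hota and Srivastava [8] proved global stability for two mutating strains in one well-mixed population, under a condition on the rates. Kumar *et al.* [9] studied general transmission kernels in well-mixed populations and on regular networks. We know of no earlier sharp mutation threshold that is uniform over networks, rates and the number of strains.

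**Privacy-aware diffusion.** The closest work is [1]. For two products and common rates, it proves local stability of co-existence in two cases: perfect privacy on a connected undirected graph, and any positive scheme on a complete graph. Result ② contains the first case and makes it global. The second allows large $\epsilon$, and Result ③ shows that it does not extend to general heterogeneous networks.

**Tools from earlier work.** Deducing uniqueness from local stability by an index argument follows Ye *et al.* [10]. Measuring an eigenvector relative to the equilibrium is the Krasnosel'skii device used by Hethcote and Thieme [11]. Contraction of ratios goes back to Birkhoff [12], and the quantity $2\tanh(\epsilon/4)$ in Section VI is the sharp bound of Cohen and Fausti [13].

## III. System Model

### A. Heterogeneous Competitive Diffusion

There are $n$ users and $k$ products. Let $p_{i,a}$ be the probability that user $i$ holds product $a$. Write $p_i=(p_{i,1},\dots,p_{i,k})$ and $s_i=1-\sum_a p_{i,a}$. The state space is $\Omega=\{p\ge0:\ s_i\ge0\text{ for all }i\}$.

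A user $j$ who holds product $b$ advertises product $a$ with probability $r^j_{ba}$, and is silent with probability $r^j_{b0}=1-\sum_{a\ge1}r^j_{ba}$. Susceptible users advertise nothing. Advertisements for $a$ pass from $j$ to $i$ at rate $\beta_{ij,a}\ge0$, and user $i$ abandons $a$ at rate $\delta_{i,a}>0$. Thus

$$
\dot p_{i,a}=-\delta_{i,a}p_{i,a}+s_iH_{i,a},\qquad H_{i,a}=\sum_j\beta_{ij,a}\sum_b r^j_{ba}\,p_{j,b}. \tag{1}
$$

We call $H_{i,a}$ the *pressure* of product $a$ on user $i$, and write $H=Cp$. The model of [1] is the case $k=2$, $\beta_{ij,a}=\beta_aA_{ij}$, $\delta_{i,a}=\delta_a$, with one common scheme and a symmetric adjacency matrix $A$.

Except in Theorem 4, all parameters are constant and the network is assumed **irreducible**, meaning that $C$ is irreducible. This holds when the graph of who hears whom is strongly connected and every user can hear about every product. The reproduction number is the spectral radius

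$$
\mathcal R=\rho(\Delta^{-1}C),\qquad \Delta=\operatorname{diag}(\delta_{i,a}).
$$

A *co-existence equilibrium* is an equilibrium with all $p_{i,a}>0$. It is *stable* if all eigenvalues of its Jacobian have negative real parts.

### B. The Privacy Budget

As in [1], we use local differential privacy [14] to protect which product an adopter holds. The schemes are *$\epsilon$-private* if

$$
r^j_{ba}\le e^\epsilon r^j_{b'a}\qquad\text{for all }j,b,b'\text{ and }0\le a\le k. \tag{2}
$$

For $k=2$, *randomized response* [15] advertises the true product with probability $e^\epsilon/(1+e^\epsilon)$ and the other product otherwise.

Put $E=e^\epsilon$. A *signal* of user $j$ is a quantity $f\cdot p_j$ with $f\in[1,E]^k$. Our positive results use (2) only through the following consequence.

> **(P)** Every pressure is a nonnegative linear combination of signals, and the coefficients and the vectors $f$ do not depend on the state.

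Property (P) remains true when $E$ is increased.

**Problem Statement.** Find the largest $\epsilon$ for which (2) and $\mathcal R>1$ guarantee a unique, stable co-existence equilibrium.

**Answer.** It is $\ln9$.

## IV. Main Results

We first record that survival holds at every finite budget. The proof is by standard arguments.

**Proposition 1.** *Consider an irreducible network. If $\mathcal R\le1$, every solution of (1) tends to $0$. If $\mathcal R>1$, a co-existence equilibrium exists, and every nonzero solution has $\liminf_{t\to\infty}p_{i,a}(t)>0$ for all $i,a$.*

### A. Conditions for a Unique Stable Co-existence Equilibrium

**Theorem 1 (Arbitrary Rates and Any Number of Products).** *Consider an irreducible network with $\mathcal R>1$ and $\epsilon$-private schemes, where $\epsilon\le\ln9$. Then (1) has exactly one nonzero equilibrium $p^*$ in $\Omega$. It is a stable co-existence equilibrium.*

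**Theorem 2 (Global Convergence).** *In the setting of Theorem 1, every nonzero solution converges to $p^*$ if either*

*(a) healing is product-blind, that is, $\delta_{i,a}=\delta_i$; or*

*(b) $k=2$ and $\epsilon\le\ln(5/2)$, with arbitrary healing rates.*

Proposition 1 and Theorem 1 are proved in Appendix B, and Theorem 2 in Appendix C.

### B. Conditions for Lock-In

Let $\lambda_\epsilon=1$ for $\epsilon\le\ln9$. For $\epsilon>\ln 9$, let $\lambda_\epsilon>1$ solve

$$
\lambda_\epsilon+\lambda_\epsilon^{-1}=e^{\epsilon/2}-1. \tag{3}
$$

**Theorem 3 (Sharpness and the Size of Lock-In).**

*(a) Consider an irreducible network with $\mathcal R>1$, product-blind healing and $\epsilon$-private schemes. For every co-existence equilibrium $p^*$, every nonzero solution $p(t)$, and all $i,a,b$,*

$$
\limsup_{t\to\infty}\ \frac{p_{i,a}(t)/p_{i,b}(t)}{p^*_{i,a}/p^*_{i,b}}\ \le\ \lambda_\epsilon^4. \tag{4}
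$$

*(b) Let $\epsilon>\ln9$ and $1<K<\lambda_\epsilon^4$. There is such a network, with two products and two stable co-existence equilibria, in which the odds $p_{i,1}/p_{i,2}$ at the two equilibria differ by a factor greater than $K$ for every user. It can be taken to be a connected undirected graph with one infection rate, one healing rate, and two schemes with positive entries.*

**Remark 1.** In (b), all users may instead use the same randomized response, if infection rates may depend on the sender and the product. Hence randomized response with error probability $\pi\in(0,1/2]$ guarantees uniqueness on all irreducible networks above threshold exactly when $\pi\ge1/10$.

Theorem 3 and Remark 1 are proved in Appendix D.

### C. Conditions on Time-Varying Networks

Now let the infection rates and the schemes be bounded, piecewise continuous functions of time, with (2) holding at all times. Healing rates remain constant, and no connectivity is assumed. A solution is *persistent* if $\liminf_{t\to\infty}\sum_ap_{i,a}(t)>0$ for every $i$. Two solutions *merge* if their difference tends to zero.

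**Theorem 4 (Time-Varying Networks).**

*(a) If healing is product-blind and $\epsilon\le\ln(1+2e)$, any two persistent solutions merge.*

*(b) For every $\epsilon>\ln(1+2e)$, some periodic network with four users, two products and one healing rate has two persistent solutions that do not merge.*

*(c) If healing may depend on the product, such a periodic example exists even for $\epsilon=0$.*

Theorem 4 is proved in Appendix E.

**Comparing Theorems 2 and 4.** We have $\ln(1+2e)\approx1.862$ and $\ln9\approx2.197$. Between these budgets, with product-blind healing, the timing of contacts can create lock-in although no fixed irreducible network can. Part (c) has a simple cause. If one product is abandoned faster, the fact that a user is still advertising reveals what she holds.

## V. Examples

The table evaluates (3). The second row is the corresponding error probability of randomized response.

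| $e^\epsilon$ | $9$ | $49/4$ | $169/9$ | $99$ |
|---|---|---|---|---|
| Error probability | 10% | ≈ 7.5% | ≈ 5.1% | 1% |
| Worst-case odds ratio $\lambda_\epsilon^4$ | 1 | 16 | 81 | ≈ 6098 |

Lock-in therefore grows quickly beyond the threshold. For $e^\epsilon=49/4$, the graph in Appendix D can be taken to be two 7-cycles joined by all cross edges. As the infection rate grows, the market shares of product 1 at its two stable equilibria tend to $11/15$ and $4/15$.

## VI. Proof Sketches of Theorems 1–4

### A. Basic Proof Ideas

Consider a user who is almost never susceptible and holds product $b$ with probability $\mu_b$. Suppose her pressures change slowly by small relative amounts $\xi_b$. To first order, her signal changes by the relative amount

$$
\sum_b(P_b-\mu_b)\xi_b,\qquad P_b=\frac{f_b\mu_b}{f\cdot\mu}.
$$

Here $P$ is an observer's posterior on her product after seeing an advertisement. The user's gain is therefore the $\ell_1$ distance between prior and posterior. Its maximum is $2\tanh(\epsilon/4)$, which equals $1$ at $\epsilon=\ln9$.

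### B. Ideas and Challenges to Establish Theorem 1

Stability requires this gain to be below $1$ at every complex frequency with nonnegative real part. Each product then carries its own complex factor, and all these factors lie in the disc with diameter $[0,1]$. Lemma 3 bounds each product's contribution by adding a correction term. Conservation of probability evaluates the sum of the corrections. Every co-existence equilibrium is then stable, and a degree count leaves room for only one.

### C. Ideas and Challenges to Establish Theorems 2–4

With product-blind healing, we condition on the last ring of the user's healing clock. Her signal becomes an average of solutions of one scalar equation, whatever the number of products. For Theorems 2(a) and 3(a), we compare this equation with its equilibrium version.

In Theorem 4 there is no equilibrium, and products may arrive in the least favorable order. An explicit barrier function handles all orders at once. Theorem 2(b) uses a separate argument at the extreme points of the limit set.

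## VII. Conclusion

In mean-field competitive diffusion on irreducible networks above threshold, every finite privacy budget keeps all products alive. The budget $\ln9$ is the largest that always makes their equilibrium unique and stable. With product-blind healing it also gives global convergence, and time variation lowers the threshold to $\ln(1+2e)$. It remains open whether global convergence holds up to $\ln9$ on fixed networks with product-dependent healing.

## Appendix A. Useful Lemmas

Write $F$ for the vector field of (1).

**Lemma 1.** *On an irreducible network:*

*(i) Every nonzero solution lies in $\operatorname{int}\Omega$ for $t>0$.*

*(ii) If $\mathcal R\le1$, every solution tends to $0$.*

*(iii) If $\mathcal R>1$, the limit set $\omega$ of any nonzero solution is a compact invariant subset of $\operatorname{int}\Omega$. Moreover, some compact convex set $\mathcal K\subset\Omega\setminus\{0\}$ contains all nonzero equilibria in its interior, and the Brouwer degree of $-F$ on $\operatorname{int}\mathcal K$ is $1$.*

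*Proof.* The field points weakly inward on each face of $\Omega$, so $\Omega$ is forward invariant. For some constant $B$ we have $\dot s_i\ge(\min_a\delta_{i,a})(1-s_i)-Bs_i$, so $s_i>0$ for $t>0$. Positivity of the coordinates of $p$ then spreads along the positive entries of $C$. This proves (i).

Let $v$ be a positive left Perron vector of $\Delta^{-1}C$, and put $W=v^T\Delta^{-1}p$. Then

$$
(\mathcal R\min_i s_i-1)\,v^Tp\ \le\ \dot W\ \le\ (\mathcal R\max_i s_i-1)\,v^Tp .
$$

If $\mathcal R\le1$, then by (i) $W$ decreases strictly along every nonzero solution. LaSalle's principle gives (ii).

If $\mathcal R>1$, there are small $\eta,w_0>0$ with $\dot W\ge\eta W$ whenever $W\le w_0$. The set $\mathcal K=\Omega\cap\{W\ge w_0\}$ is forward invariant and absorbs all nonzero solutions. Each point of $\omega$ is the time-one image of a point of $\mathcal K$, so it lies in $\operatorname{int}\Omega$. Nonzero equilibria lie in $\operatorname{int}\Omega$ and have $W>w_0$.

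Finally, fix $p^\circ\in\operatorname{int}\mathcal K$. At a boundary point $p$ with outward normal $\nu$, we have $\nu\cdot F(p)\le0$, $F(p)\ne0$ and $\nu\cdot(p-p^\circ)>0$. The linear homotopy from $-F(p)$ to $p-p^\circ$ therefore has no zero on the boundary. ∎

For a co-existence equilibrium $p$, a user $j$, a positive vector $f$, and $z\in\mathbb C$ with $\operatorname{Re}z\ge0$, define

$$
\phi_b=\frac{\delta_{j,b}}{z+\delta_{j,b}},\qquad
\gamma=\frac{\sum_bp_{j,b}\phi_bf_b}{s_j+\sum_bp_{j,b}\phi_b},\qquad
\Gamma_j(f,z)=\frac{\sum_bp_{j,b}|\phi_b|\,|f_b-\gamma|}{f\cdot p_j}. \tag{5}
$$

Since $\operatorname{Re}(1/\phi_b)\ge1$, we have $0<|\phi_b|^2\le\operatorname{Re}\phi_b$. In particular, $\gamma$ is well defined and nonzero. The gain $\Gamma_j$ is unchanged when $f$ is rescaled.

**Lemma 2.** *Suppose $\Gamma_j(f,z)<1$ for every user $j$, every nonzero column $f=(r^j_{ba})_b$ with $a\ge1$, and every $z$ with $\operatorname{Re}z\ge0$. Then $p$ is stable.*

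*Proof.* Suppose the Jacobian has an eigenvector $x$ with eigenvalue $z$, where $\operatorname{Re}z\ge0$. Put $\xi_{j,b}=(Cx)_{j,b}/H_{j,b}$ and $u_j=\sum_bx_{j,b}/s_j$. Using $s_jH_{j,b}=\delta_{j,b}p_{j,b}$, the eigenvalue equation becomes

$$
x_{j,b}=p_{j,b}\phi_b(\xi_{j,b}-u_j).
$$

Summing over $b$ gives

$$
u_j=\frac{\sum_bp_{j,b}\phi_b\xi_{j,b}}{s_j+\sum_bp_{j,b}\phi_b}.
$$

Thus $\xi\neq0$, since otherwise $x=0$. Substituting $u_j$ back gives

$$
\sum_b f_bx_{j,b}=\sum_bp_{j,b}\phi_b(f_b-\gamma)\,\xi_{j,b}.
$$

By hypothesis, the modulus of this sum is less than $\|\xi\|_\infty\,f\cdot p_j$ for each nonzero column $f$. Multiplying by $\beta_{ij,a}$ and summing over $j$ gives $|\xi_{i,a}|<\|\xi\|_\infty$ for all $i,a$, which is impossible. ∎

**Lemma 3.** *If $f\in[1,9]$, $\gamma,\phi\in\mathbb C$ and $|\phi|^2\le\operatorname{Re}\phi$, then*

$$
|\phi|\,|f-\gamma|+\tfrac14\operatorname{Re}\!\big[\phi\,(f-\gamma)(\bar\gamma-1)\big]\le f. \tag{6}
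$$

*Proof.* The left side is convex in $f$, so it suffices to treat $f=1$ and $f=9$.

For $f=1$, put $m=|\phi||\gamma-1|$. The left side equals

$$
m-\tfrac14|\gamma-1|^2\operatorname{Re}\phi\le m-\tfrac14m^2\le1.
$$

For $f=9$, put $X=9-\gamma$ and $Y=3+\gamma$. Then $X+Y=12$ and $X/12+(\gamma-1)/4=Y/6$. By the AM–GM inequality,

$$
|\phi||X|\le3+\tfrac1{12}|\phi|^2|X|^2\le3+\tfrac1{12}\operatorname{Re}[\phi X\bar X].
$$

So the left side of (6) is at most $3+\frac16\operatorname{Re}[\phi X\bar Y]$. The hypothesis on $\phi$ says that $|\phi-\frac12|\le\frac12$. Hence

$$
\operatorname{Re}[\phi X\bar Y]\le\tfrac12\big(\operatorname{Re}[X\bar Y]+|X||Y|\big)\le\tfrac14|X+Y|^2=36 .
$$

The total is at most $3+6=9$. ∎

The next lemma concerns one user, whose index is omitted. Write $H_\Sigma=\sum_bH_b$.

**Lemma 4.** *Suppose the user heals from all products at rate $\delta$. Fix $t_0<t$ and $f\in[1,E]^k$. Let $G$ solve*

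$$
G'(\tau)=\sum_bH_b(t-\tau)\,\big(f_b-G(\tau)\big),\qquad G(0)=0. \tag{7}
$$

*Then*

$$
0\ \le\ f\cdot p(t)-\int_0^{t-t_0}\delta e^{-\delta\tau}G(\tau)\,d\tau\ \le\ Ee^{-\delta(t-t_0)}. \tag{8}
$$

*Proof.* Treat the pressures as given functions of time. The vector $y=(s,p)$ satisfies $\dot y=Q(t)y-\delta y+\delta y_0$. Here $y_0=(1,0,\dots,0)$, and $Q$ generates the dynamics without healing: $\dot s=-H_\Sigma s$ and $\dot p_b=H_bs$.

Let $\Phi$ be the propagator of $Q$, which preserves probability vectors. Variation of constants gives

$$
y(t)=e^{-\delta(t-t_0)}\Phi(t,t_0)y(t_0)+\int_0^{t-t_0}\delta e^{-\delta\tau}\Phi(t,t-\tau)y_0\,d\tau .
$$

Take the inner product with $(0,f)$. The first term gives the remainder in (8). In the second,

$$
(0,f)\cdot\Phi(t,t-\tau)y_0=\int_{t-\tau}^t\sum_bf_bH_b(u)\exp\Big(-\int_{t-\tau}^uH_\Sigma\Big)du,
$$

and differentiating in $\tau$ shows that this function solves (7). ∎

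**Lemma 5.** *Let $\langle\cdot\rangle$ denote an average over products with any probability weights. Let $f_b\in[1,E]$, $0<g\le\langle f\rangle$, $\Lambda>\lambda_\epsilon^2$ and $h_b\in[1/\Lambda,\Lambda]$. Then*

$$
\langle h(f-\Lambda g)\rangle<\Lambda\langle f-g\rangle,\qquad
\langle h(f-g/\Lambda)\rangle>\Lambda^{-1}\langle f-g\rangle. \tag{9}
$$

*Proof.* For real $x$,

$$
\Lambda^{-1}x-(\Lambda-\Lambda^{-1})(-x)_+\ \le\ h_bx\ \le\ \Lambda x+(\Lambda-\Lambda^{-1})(-x)_+ .
$$

It therefore suffices to prove

$$
\langle(\Lambda g-f)_+\rangle<\frac{\Lambda^2g}{\Lambda+1},\qquad
\langle(g/\Lambda-f)_+\rangle<\frac{g}{\Lambda(\Lambda+1)}. \tag{10}
$$

If $g\le1$ or $\Lambda g\ge E$, the first average is at most $(\Lambda-1)g$, which is enough. If $g\le\Lambda$, the second average is zero. In each remaining case, $\Lambda<E$.

Put $c=\sqrt E$ and $\lambda=\sqrt\Lambda$, so that $1<\lambda<c$. Since $\lambda>\lambda_\epsilon$, we have $c-1<\lambda+\lambda^{-1}<c+1$. Equivalently,

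$$
\Pi:=(\lambda^2+1-c\lambda)^2-\lambda^2<0.
$$

For $x\in[1,E]$, convexity in $f$ gives $\langle(x-f)_+\rangle\le(x-1)(E-g)/(E-1)$. Applying this and then AM–GM in the respective remaining cases,

$$
\langle(\Lambda g-f)_+\rangle\le\frac{g\,(c\lambda-1)^2}{c^2-1},\qquad
\langle(g/\Lambda-f)_+\rangle\le\frac{g\,(c-\lambda)^2}{\Lambda(c^2-1)}.
$$

Both parts of (10) now follow from the identities

$$
(c\lambda-1)^2(\lambda^2+1)-\lambda^4(c^2-1)=\Pi=(c-\lambda)^2(\lambda^2+1)-(c^2-1).\qquad∎
$$

## Appendix B. Proving Proposition 1 and Theorem 1

Proposition 1 follows from Lemma 1, because a nonzero degree forces a zero of $F$ in $\mathcal K$.

For Theorem 1, let $p$ be any nonzero equilibrium. By Lemma 1, it lies in $\operatorname{int}\Omega$. Fix a user $j$, a vector $f\in[1,9]^k$, and $z$ with $\operatorname{Re}z\ge0$. We show that $\Gamma_j(f,z)<1$.

**Case i): $|\gamma|^2>\operatorname{Re}\gamma$.** The definition of $\gamma$ gives $\sum_bp_{j,b}\phi_b(f_b-\gamma)=s_j\gamma$. Apply (6) to each pair $(f_b,\phi_b)$, multiply by $p_{j,b}$, and sum:

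$$
\sum_bp_{j,b}|\phi_b||f_b-\gamma|\le f\cdot p_j-\frac{s_j}4\big(|\gamma|^2-\operatorname{Re}\gamma\big)<f\cdot p_j .
$$

**Case ii): $|\gamma|^2\le\operatorname{Re}\gamma$.** Since $\gamma\ne0$, we have $\operatorname{Re}\gamma>0$. Therefore

$$
|f_b-\gamma|^2\le f_b^2-(2f_b-1)\operatorname{Re}\gamma<f_b^2 .
$$

As $|\phi_b|\le1$, again $\Gamma_j(f,z)<1$.

By (2), every nonzero column of a scheme is a multiple of a vector in $[1,9]^k$. Lemma 2 shows that $p$ is stable. Hence every zero of $-F$ in $\mathcal K$ is nondegenerate and has a positive Jacobian determinant. The degree equals the number of these zeros, and by Lemma 1 it is $1$. ∎

## Appendix C. Proving Theorem 2

Fix a co-existence equilibrium $p^*$ with pressures $H^*$, and put $h_{i,a}=H_{i,a}/H^*_{i,a}$. Let $\omega$ be the limit set of a nonzero solution. Each $h_{i,a}$ is continuous and positive on $\omega$. Through every point of $\omega$ passes a solution that stays in $\omega$ for all $t\in\mathbb R$.

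### A. Product-Blind Healing

We prove, for every $\epsilon$, that

$$
\lambda_\epsilon^{-2}\le h_{i,a}\le\lambda_\epsilon^2\quad\text{on }\omega. \tag{11}
$$

Let $\Lambda$ be the maximum of all the functions $h_{i,a}$ and $1/h_{i,a}$ on $\omega$. Suppose that $\Lambda>\lambda_\epsilon^2$.

Fix a solution in $\omega$, a time $t$, a user, and $f\in[1,E]^k$. Average over products with the weights $H_b^*/H^*_\Sigma$. Let $G$ solve (7), and let $g$ solve (7) with the pressures $H^*$. Then

$$
g(\tau)=(1-e^{-H_\Sigma^*\tau})\langle f\rangle\in(0,\langle f\rangle]\qquad(\tau>0).
$$

With $h$ and $H_\Sigma$ evaluated at time $t-\tau$, Lemma 5 gives

$$
(\Lambda g-G)'+H_\Sigma(\Lambda g-G)=H_\Sigma^*\big[\Lambda\langle f-g\rangle-\langle h(f-\Lambda g)\rangle\big]>0 .
$$

Thus $G<\Lambda g$ for $\tau>0$. The second inequality in (9) gives $G>g/\Lambda$ in the same way. Letting $t_0\to-\infty$ in (8), we obtain for this user

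$$
\Lambda^{-1}f\cdot p^*<f\cdot p(t)<\Lambda\,f\cdot p^* .
$$

By (P), $1/\Lambda<h_{i,a}<\Lambda$ everywhere on $\omega$. This contradicts the definition of $\Lambda$ and proves (11).

If $\epsilon\le\ln9$, then $H=H^*$ on $\omega$. Each user then satisfies $\dot s=\delta-(\delta+H_\Sigma^*)s$, whose only solution bounded on $\mathbb R$ is $s^*$. The same reasoning applied to $\dot p_a=H_a^*s^*-\delta p_a$ gives $p_a=p_a^*$. Hence $\omega=\{p^*\}$. ∎

### B. Two Products with Arbitrary Healing

Let $[L,U]$ be the smallest interval containing $1$ and all values of the $h_{i,a}$ on $\omega$. Put $u=U-1$ and $\ell=1-L<1$. Fix a user, and write $y=H_1^*/\delta_1$ and $z=H_2^*/\delta_2$. Then $(p_1^*,p_2^*)=(y,z)/(1+y+z)$.

**Step 1: bounds on each product.** Let $\overline p_1=\max_\omega p_1$, $\underline p_2=\min_\omega p_2$ and $\sigma=1-\overline p_1-\underline p_2$. The time derivative of a coordinate vanishes wherever that coordinate is extremal on $\omega$. Hence $\overline p_1\le Uy\sigma$, which forces $\sigma>0$, and $\underline p_2\ge Lz\sigma$. Since $\sigma+\overline p_1+\underline p_2=1$, it follows that

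$$
\overline p_1\le\frac{Uy}{1+Uy+Lz},\qquad \underline p_2\ge\frac{Lz}{1+Uy+Lz}.
$$

Repeating this with the products exchanged gives

$$
\frac{Ly}{1+Ly+Uz}\le p_1\le\frac{Uy}{1+Uy+Lz}\quad\text{on }\omega, \tag{12}
$$

and the symmetric bounds for $p_2$. If $L=U=1$, we are done. So assume $u+\ell>0$.

**Step 2: bounds on a signal.** Up to scale, a signal is $wp_1+p_2$ with $2/5\le w\le5/2$. Define

$$
T_V(x)=wx+(1-x)\frac{Vz}{1+Vz}.
$$

Where the signal is maximal on $\omega$, its derivative is zero, so $\dot p_1\ge0$ or $\dot p_2\ge0$. Exchanging the products preserves the range of $w$, so assume $\dot p_2\ge0$. Then $p_2\le Uz(1-p_1-p_2)$, and the maximum is at most $T_U(p_1)$. Likewise, after a possible exchange, the minimum is at least $T_L(p_1)$.

Since $T_V$ is affine, only the endpoints of (12) matter. Let $(V,V')$ be $(U,L)$ or $(L,U)$. At the endpoints $x=Vy/(1+Vy+V'z)$ and $x=V'y/(1+V'y+Vz)$, the difference $V(wp_1^*+p_2^*)-T_V(x)$ has the same sign as, respectively,

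$$
A_V=(wy+z)\big[(V-1)y+(V'-1)z\big]+\frac{(1+y+z)(V-V')z^2}{1+Vz},
$$

$$
B_V=w(V-V')y+wV'(V-1)y^2+V(V-1)z^2+\big[w(V^2-V')+V(V'-1)\big]yz .
$$

**Step 3: the case $u\ge\frac32\ell$.** Here $u>0$, and we show that $A_U,B_U>0$. Note that $u+\ell\ge\ell U$.

If $uy\ge\ell z$, then clearly $A_U>0$. Otherwise $y<z$, so $z(u+\ell)\ge\ell(y+z)$. Together with $u+\ell\ge\ell U$, this gives

$$
z(1+y+z)(u+\ell)\ge\ell(y+z)(1+Uz).
$$

Consequently,

$$
A_U\ge(wy+z)(uy-\ell z)+\ell(y+z)z=wuy^2+(u+\ell-w\ell)yz>0 .
$$

Also $U^2-L=uU+u+\ell\ge\frac52\ell U$. So the coefficient of $yz$ in $B_U$ is nonnegative, and $B_U>0$.

Every signal on $\omega$ is therefore less than $U$ times its equilibrium value. By (P), all $h_{i,a}<U$ on $\omega$. This contradicts the choice of $U>1$.

**Step 4: the case $u<\frac32\ell$.** Here $\ell>0$. Using $1+y+z\ge1+Lz$ and AM–GM,

$$
-A_L\ge w\ell y^2+(\ell-wu)yz+\ell z^2\ge\ell\big(2\sqrt w+1-\tfrac32w\big)yz>0,
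$$

because $w\le5/2$. Using $U\ge L$ and $U-L^2\ge2L\ell$,

$$
-B_L\ge L\ell\big(2\sqrt w+2w-\tfrac32\big)yz>0,
$$

because $w\ge2/5$. Every signal on $\omega$ therefore exceeds $L$ times its equilibrium value. By (P), this contradicts the choice of $L<1$. ∎

## Appendix D. Proving Theorem 3 and its Remark 1

### A. The Upper Bound

For a solution in $\omega$,

$$
p_{i,a}(0)=H^*_{i,a}\int_{-\infty}^0e^{\delta_it}s_i(t)h_{i,a}(t)\,dt .
$$

Also $p^*_{i,a}/p^*_{i,b}=H^*_{i,a}/H^*_{i,b}$. So (11) bounds the ratio in (4) by $\lambda_\epsilon^4$ on $\omega$, which proves (a).

### B. A Network Approaching the Bound

Put $c=\sqrt E>3$ and $\lambda=\lambda_\epsilon$.

**The network.** Take two classes of $N$ users. Put a $d$-regular graph on each class, with $d$ even and $2\le d<N$, and add all edges between the classes. The ratio $\kappa=N/d$ can be made arbitrarily close to $c$. All infection rates are $\beta$ and all healing rates are $1$.

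Let $\theta=1/(2E+2)$. A user of class $a\in\{1,2\}$ advertises only product $a$. She does so with probability $\theta E$ if she holds $a$, and with probability $\theta$ if she holds the other product. The probabilities of silence lie in $[1/2,1]$, so (2) holds. The network is irreducible.

**Equilibria.** Consider states that are constant on each class. Let $X=Ep_1+p_2$ in class 1 and $Y=p_1+Ep_2$ in class 2, and put $\eta=1/(\beta\theta d)$. The pressures are $(X,\kappa Y)/\eta$ in class 1 and $(\kappa X,Y)/\eta$ in class 2. Hence each positive solution of

$$
X=\frac{EX+\kappa Y}{\eta+X+\kappa Y},\qquad Y=\frac{\kappa X+EY}{\eta+\kappa X+Y} \tag{13}
$$

gives a co-existence equilibrium. With $x=X/Y$, the odds $p_1/p_2$ are $x/\kappa$ in class 1 and $\kappa x$ in class 2.

At $(\eta,\kappa)=(0,c)$, the system (13) reads

$$
X=c\,\chi(x),\qquad Y=c/\chi(x),\qquad \chi(x)=\frac{cx+1}{x+c}.
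$$

By (3), $\chi(\lambda^{\pm2})=\lambda^{\pm1}$. So $(c\lambda,c/\lambda)$ and $(c/\lambda,c\lambda)$ are solutions. At both, $x+x^{-1}=(c-1)^2-2$, and therefore

$$
\frac{x\chi'(x)}{\chi(x)}=\frac{cx}{cx+1}-\frac{x}{x+c}=\frac{c^2-1}{c^2+1+c(x+x^{-1})}=\frac1{c-1}. \tag{14}
$$

In logarithmic coordinates, the right side of (13) thus has Jacobian eigenvalues $0$ and $2/(c-1)<1$. By the implicit function theorem, both solutions persist for small $\eta>0$ and $\kappa$ near $c$. The ratio of their odds tends to $\lambda^4$ at every user as $(\eta,\kappa)\to(0,c)$. Their existence also forces $\mathcal R>1$, by Lemma 1(ii).

**Stability.** For a user $j$, put $\mu_b=p_{j,b}/(1-s_j)$ and $\bar f=f\cdot\mu$. In (5) we now have $\phi_b=1/(1+z)$ and $\gamma=(1-s_j)\bar f/(1+s_jz)$. It follows that $|\phi_b||\bar f-\gamma|\le s_j\bar f$, so

$$
\Gamma_j(f,z)\le s_j+\sum_b\big|f_b\mu_b/\bar f-\mu_b\big| .
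$$

Let $f$ be the user's nonzero column and let $(\eta,\kappa)\to(0,c)$. Then $s_j\to0$. In both classes, each of the two summands tends to $cx/(cx+1)-x/(x+c)$. By (14), the bound tends to $2/(c-1)<1$. Lemma 2 shows that both equilibria are stable in the full network.

Stable equilibria persist under small changes of the parameters. We may therefore let each user also advertise the other product with a small probability that does not depend on what she holds. This makes all entries of the schemes positive and preserves (2), which proves (b).

For Remark 1, give every user randomized response, and let users of class $a$ have a nonzero infection rate only for product $a$. After rescaling $\beta$, this gives the same matrix $C$ as the unperturbed construction. ∎

## Appendix E. Proving Theorem 4

### A. Merging up to the Threshold

We may take $E=1+2e$.

**A barrier function.** Define

$$
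\Psi(G)=\begin{cases}G,&0\le G\le2,\\ (G-1)\big(2-\ln(G-1)\big),&2\le G\le1+e,\\ \Psi(E+1-G),&1+e\le G\le E.\end{cases}
$$

This function is $C^1$ with $\Psi'\le1$, so $\Psi(G)\le G$. We claim that for $G\in[0,E]$ and $f\in[1,E]$,

$$
\Theta(G,f):=\Psi(G)+\Psi'(G)(f-G)-|f-G|\ \ge\ 0. \tag{15}
$$

- For $G\le2$, we have $\Theta=f-|f-G|\ge0$. In particular, $\Theta=G$ when $G\le1$.
- For $y=G-1\in[1,e]$, the function $\Theta$ is concave in $f$. It equals $0$ at $f=1$, and $2(y-e\ln y)\ge0$ at $f=E$.
- The remaining range follows from the symmetry $(G,f)\mapsto(E+1-G,\,E+1-f)$.

**Interpolating two solutions.** Let $p$ and $\tilde p$ be persistent. Choose $q>0$ such that, in both, every user's total adoption probability is eventually at least $q$. Then

$$
\xi=\limsup_{t\to\infty}\ \max_{j}\ \max_{f\in[1,E]^k}\Big|\ln\frac{f\cdot\tilde p_j(t)}{f\cdot p_j(t)}\Big|
$$

is finite. Fix $\xi'\in(\xi,\xi+1)$ and a user. By (P), after some large time $t_0$ her pressures satisfy $\tilde H_b=e^{\zeta_b}H_b$ with $|\zeta_b(t)|\le\xi'$.

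For $\theta\in[0,1]$, put $H_b^\theta=e^{\theta\zeta_b}H_b$. Fix $t$ and $f$, and let $G^\theta\in[0,E]$ solve (7) with these pressures. Differentiating (7) in $\theta$ shows that $|\partial_\theta G^\theta|\le\xi'v$, where

$$
v'=\sum_bH_b^\theta\,|f_b-G^\theta|-H^\theta_\Sigma\,v,\qquad v(0)=0 .
$$

The function $D=\Psi(G^\theta)-v$ satisfies $D(0)=0$ and

$$
D'+H_\Sigma^\theta D=\sum_bH_b^\theta\,\Theta(G^\theta,f_b)\ge0 .
$$

Hence $D\ge0$ and $v\le G^\theta-D$.

**A uniform gap.** Let $M(\tau)=\int_{t-\tau}^tH^\theta_\Sigma$. From (7), $1-e^{-M}\le G^\theta\le EM$. While $M\le1/E$, we therefore have $\Theta=G^\theta\ge1-e^{-M}$. Integrating the equation for $D$ gives

$$
D\ge e^{-M}\int_0^{\min(M,1/E)}(e^m-1)\,dm\ge\tfrac12e^{-M}\min(M,1/E)^2. \tag{16}
$$

Choose $T$ with $e^{-\delta T}\le q/2$, and let $t\ge t_0+T+1$. By (1),

$$
q\le\sum_bp_b(t)\le e^{-\delta T}+\int_{t-T}^tH_\Sigma .
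$$

So $M(T)\ge e^{-\xi-1}q/2$. Since the rates are bounded, $M(T+1)$ is bounded above. By (16), $D$ is bounded below by a positive constant on $[T,T+1]$.

**Contraction.** Put $O^\theta=\int_0^{t-t_0}\delta e^{-\delta\tau}G^\theta\,d\tau\le E$. The preceding steps give a constant $\alpha\in(0,1)$ such that

$$
|\partial_\theta O^\theta|\le\xi'(O^\theta-\alpha E)\le(1-\alpha)\,\xi'\,O^\theta .
$$

This $\alpha$ does not depend on $t,f,\theta,\xi'$, and it can be chosen the same for all users. Hence $|\ln(O^1/O^0)|\le(1-\alpha)\xi'$.

By (8), $O^0$ and $O^1$ differ from the two signals by amounts that tend to zero uniformly in $f$, and both signals are at least $q$. Thus $\xi\le(1-\alpha)\xi'$. Letting $\xi'\downarrow\xi$ gives $\xi=0$. Since $[1,E]^k$ spans $\mathbb R^k$, the solutions merge. ∎

### B. Lock-In Above the Threshold

Let $w=(E-1)/(2e)>1$. All four users use randomized response and heal at rate $\delta$. Users 1 and 3 have type I and transmit only product 1. Users 2 and 4 have type II and transmit only product 2. For either pair $\{1,2\}$ or $\{3,4\}$, define

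$$
X=\frac{Ep_1+p_2}{1+w}\ \text{ for its type I user},\qquad Y=\frac{p_1+Ep_2}{1+w}\ \text{ for its type II user}.
$$

**The schedule.** Contacts occur only in the windows $[m-2\eta,m]$, where $m=1,2,\dots$ and $\eta<1/2$. For odd $m$, the pair $\{3,4\}$ listens to $\{1,2\}$. For even $m$, the roles are reversed.

Let $(X,Y)$ be the speakers' values at time $m-1$. Until time $m$, their states simply decay by the factor $e^{-\delta(t-m+1)}$. By compensating for this factor, we can choose 2-periodic rates that produce the following pressures, where $B$ is a large constant.

| Listener | First half of the window | Second half |
|---|---|---|
| Type I | $(0,\,Y)/\eta$ | $B(X,Y)/\eta$ |
| Type II | $(X,\,0)/\eta$ | $B(X,Y)/\eta$ |

**The outcome of one window.** Suppose $X+Y\ge1$. A listener's equations are the forward equations of a three-state Markov chain. Three events have small probability:

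- She is not susceptible when the window opens, with probability at most $e^{-\delta}$.
- Her healing clock rings during the window, with probability at most $2\delta\eta$.
- She stays susceptible throughout the second half, with probability at most $e^{-B}$.

Up to these errors, a type I listener ends with product 1 with probability $e^{-Y}X/(X+Y)$, and with product 2 otherwise. Type II is symmetric. So the listeners' values at time $m$ are

$$
\big(\mathcal G(X,Y),\ \mathcal G(Y,X)\big)+O(e^{-\delta}+\delta\eta+e^{-B}),\qquad
\mathcal G(X,Y)=\frac{1+2w\,e^{1-Y}\frac{X}{X+Y}}{1+w}. \tag{17}
$$

**Two trapping regions.** The function $\mathcal G$ is nondecreasing in its first argument and nonincreasing in its second. Moreover,

$$
\mathcal G(1+x,1-x)=1+\frac{2w}{1+w}\,x+O(x^2),\qquad \frac{2w}{1+w}>1 .
$$

Fix a small $x>0$. If $X\ge1+x$ and $Y\le1-x$, then $\mathcal G(X,Y)>1+x$ and $\mathcal G(Y,X)<1-x$, with a uniform margin. Choose $\delta$ and $B$ large, and then $\eta$ small, so that the error in (17) is below this margin. The region $\{X\ge1+x,\ Y\le1-x\}$ is then passed from each pair to the next forever. The same holds for its mirror image.

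Start with users 3 and 4 susceptible. If users 1 and 2 both hold product 1, the solution starts in the first region. If both hold product 2, it starts in the mirror region. These two solutions never merge. Both are persistent, because with the errors small each listener ends her window with total adoption probability at least $1/2$. This proves (b).

### C. Product-Dependent Healing

Use the same construction with the number $E=9$, but let every adopter advertise each product with probability $1/2$. The schemes are then $0$-private. A type I user heals from product 1 at rate $\delta$ and from product 2 at rate $\delta+\ln E$. For type II, exchange the products.

At time $m-1+\tau$, the advertising of a type I speaker is proportional to

$$
e^{-\delta\tau}\big(p_1+E^{-\tau}p_2\big)=E^{-1}e^{-\delta\tau}\big(Ep_1+E^{1-\tau}p_2\big),
$$

where $p$ is her state at time $m-1$. During the window, $0\le1-\tau\le2\eta$. After rescaling the rates, the pressures are those in the table up to factors in $[1,E^{2\eta}]$.

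These factors and the larger healing rates add to (17) an error that vanishes as $\eta\to0$ for fixed $\delta$ and $B$. The two trapping regions remain, which proves (c). ∎
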